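\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,vlined,ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{restated}{Theorem~\ref{thm:main}}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\vb}{\mathbf{b}}\newcommand{\vc}{\mathbf{c}}
\newcommand{\ve}{\mathbf{e}}\newcommand{\vg}{\mathbf{g}}
\newcommand{\vh}{\mathbf{h}}\newcommand{\vl}{\mathbf{l}}
\newcommand{\vu}{\mathbf{u}}\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}\newcommand{\vo}{\mathbf{0}}
\newcommand{\Step}{\operatorname{Step}}

\title{A Parity Proof of the Quadratic Bound\\ for $n$-fold Integer Programming}
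\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The constraint matrix of an $n$-fold integer program is assembled from copies
of two small blocks. Altmanová, Knop, and Koutecký showed that a feasible
solution with optimality gap $M$ can be improved to an optimum in time
$n^2\log n\log M$, times a factor depending on the blocks, where $n$ is the
number of variables. Their argument uses an integer Carathéodory theorem, a
convergence analysis of approximately best steps, and a proximity theorem for
the linear relaxation.

We replace these three ingredients by one observation about parity. The
algorithm follows a chain of lattices, each of index at most two in the next,
and a single short step turns an optimum over one lattice into an optimum over
the next. The proof is self-contained apart from Cramer's rule and
Carathéodory's theorem for cones. It also removes the factor $\log n$.
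\end{abstract}

\section{Introduction}

The subject of this note is the integer linear program
\begin{equation}\label{ILP}\tag{ILP}
  \min\{\vw\vx \mid A\vx=\vb,\ \vl\le\vx\le\vu,\ \vx\in\Z^n\}
\end{equation}
with integer data. Although NP-hard in general, it becomes tractable for
matrices of the form
\[
A=E^{(N)}=
\begin{pmatrix}
E_1&\cdots&E_1\\
E_2& & \\
 &\ddots& \\
 & &E_2
\end{pmatrix},
\qquad E_1\in\Z^{r\times t},\quad E_2\in\Z^{s\times t},
\]
with $N$ copies of each block. This case is called \emph{$N$-fold IP}. We put
$n=Nt$ and $\Delta=1+\max_{i,j}|A_{ij}|$, and assume $r,s\ge1$ and
$\Delta\ge2$. For a feasible solution $\vx_0$ and a minimizer $\vx^*$, let
$M=\vw\vx_0-\vw\vx^*$. Running times count arithmetic operations and
comparisons, and $\log M$ stands for $\log_2\max\{M,2\}$. The main theorem of
Altmanová, Knop, and Koutecký is the following.

\begin{proposition}[{\cite[Theorem 2]{AKK}}]\label{prop:akk}
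Starting from $\vx_0$, an optimum of \eqref{ILP} with $A=E^{(N)}$ can be found
in time $(\Delta rs)^{O(r^2s+rs^2)}(Nt)^2\log(Nt)\log M$.
\end{proposition}

In \cite{AKK} the first factor is written $\Delta^{O(r^2s+rs^2)}$,
following~\cite{KLO}. That notation suppresses a factor depending only on $r$
and $s$. Indeed, the proof in \cite{AKK} rests on the norm bound
$(\Delta rs)^{O(rs)}$, and its authors identify their running time with that
of~\cite{EHK}, where the base is $\Delta rs$. The two expressions agree for
fixed $r$ and $s$, and more generally whenever $rs\le\Delta^{O(1)}$. We keep
the factor visible. Outside this range we do not prove a bound with base
$\Delta$ alone, and we know of no proof of one.

\subsection{Our Contributions}

We give a short proof of a slightly stronger statement.

\begin{theorem}\label{thm:main}
Starting from $\vx_0$, an optimum of \eqref{ILP} with $A=E^{(N)}$ can be found
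in time $(\Delta rs)^{O(r^2s+rs^2)}(Nt)^2\log M$. The algorithm is
deterministic and does not need to know $M$.
\end{theorem}

Together with the results it quotes, the proof in \cite{AKK} has five parts:
\begin{enumerate}
\item kernel vectors of $A$ decompose into short ones;
\item a best short step can be found by dynamic programming;
\item by Sebő's integer Carathéodory theorem~\cite{Sebo}, some multiple of a
  short vector closes a $1/(2n-2)$ fraction of the gap;
\item the gap still shrinks geometrically if only powers of two are tried as
  multipliers;
\item once the linear relaxation is solved, a proximity theorem~\cite{HKW}
  leaves only logarithmically many multipliers to try.
\end{enumerate}
We keep the first two parts and prove them in full. The other three give way
to Lemma~\ref{lem:parity}, whose proof takes a few lines and comes down to the
fact that an odd sum has an odd term. The lemma maintains exact optimality over
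a growing lattice, so there is no rate of convergence to analyze. The first
lattice comes for free: if $2^k>M$, then no step divisible by $2^k$ can improve
$\vx_0$, as it would gain more than $M$.

\subsection{Related Work}

The first fixed-parameter algorithm for $N$-fold IP, cubic in $N$, is due to
Hemmecke, Onn, and Romanchuk~\cite{HOR}. Eisenbrand, Hunkenschröder, and
Klein~\cite{EHK} reached near-quadratic time independently of \cite{AKK}. They
follow a similar outline and use the Steinitz lemma for the first part. Our
treatment of the first two parts is not new. Lemma~\ref{lem:zerosum} is the
classical argument of Cook, Gerards, Schrijver, and Tardos~\cite{CGST}, applied
after merging equal columns. Its two-level use in Lemma~\ref{lem:decomp}, and
the dynamic program of Lemma~\ref{lem:dp}, follow \cite{EHK,HOR,KLO}.

Near-linear algorithms are known, at the price of more machinery: color
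coding~\cite{JLR}, scaling with proximity bounds and convolution
trees~\cite{EHKKLO}, or a strengthened relaxation solved by parametric
search~\cite{CEHRW}. Optimizing over successively finer grids is an old idea;
see Hochbaum and Shanthikumar~\cite{HS}.

The closest work is that of Hunkenschröder, Koutecký, Levin, and
Vu~\cite{HKLV}. They combine scaling, proximity, sensitivity, and a dynamic
data structure to minimize separable convex functions, for a class of matrices
containing $E^{(N)}$, in time $n\log n\log\|\vu-\vl\|_\infty$ times a parameter
factor. As we recall it, their algorithm also refines the grid one variable at
a time. We therefore claim no priority for this schedule, and
Lemma~\ref{lem:parity} should be seen as a sensitivity statement of the same
kind. Our point is that the parity argument and the divisibility of the
objective already give the bound in terms of $M$, with no proximity theorem,
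linear program, or data structure.

\section{Preliminaries}

Vectors are set in boldface, $\ve_i$ is the $i$-th unit vector, and
$\ker_\Z(A)=\{\vh\in\Z^n\mid A\vh=\vo\}$. The coordinates fall into $N$
consecutive \emph{bricks} of size $t$. The first $r$ rows of $A$ are
\emph{global}, and each brick has $s$ \emph{local} rows of its own.

\subsection{Steps and augmentation}

Fix a feasible solution $\vx$. A vector $\vh\in\ker_\Z(A)$ is an
\emph{$\vx$-feasible step} if $\vl\le\vx+\vh\le\vu$, and it is
\emph{augmenting} if in addition $\vw\vh<0$. For a lattice
$\Lambda\subseteq\ker_\Z(A)$, we call $\vx$ \emph{$\Lambda$-optimal} if
$\Lambda$ contains no augmenting step for $\vx$.

A sum of vectors is \emph{sign-compatible} if no coordinate is positive in one
term and negative in another. Any subsum then lies coordinatewise between $\vo$
and the whole sum. Hence:
\begin{equation}\label{eq:subsum}\tag{$*$}
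\parbox{0.85\textwidth}{\itshape If an $\vx$-feasible step is a sign-compatible
sum of vectors from $\ker_\Z(A)$, then every subsum is an $\vx$-feasible step.}
\end{equation}

\subsection{Zero-sum families}

We use Carathéodory's theorem in its textbook form: each point of a pointed
polyhedral cone in $\mathbb{R}^T$ is a sum of at most $T$ vectors lying on
extreme rays of the cone.

\begin{lemma}[Zero-sum partition]\label{lem:zerosum}
Let $m,a\ge1$ be integers. A finite family of vectors from
$\{-a,\dots,a\}^m$ with sum zero can be partitioned into zero-sum subfamilies
with at most $K(m,a)=(6ma^2)^m$ members each.
\end{lemma}

\begin{proof}
By induction it suffices to find a nonempty proper zero-sum subfamily whenever
there are more than $K(m,a)$ members. Let $B$ be the matrix whose columns are
the $T\le(3a)^m$ distinct members, and let $\vz$ list their multiplicities.
Then $\vz$ lies in the cone $\{\vy\in\mathbb{R}^T\mid B\vy=\vo,\ \vy\ge\vo\}$.

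An extreme ray of this cone is supported on a minimal dependent set of columns.
By Cramer's rule it is spanned by an integer vector with at most $m+1$ nonzero
entries, each at most $m!\,a^m$, and thus with $\ell_1$-norm at most $(2ma)^m$.
By Carathéodory's theorem, $\vz=\sum_i\alpha_i\vc^i$ for at most $T$ such
vectors $\vc^i\ge\vo$ and reals $\alpha_i\ge0$. Since
$\|\vz\|_1>K(m,a)\ge T(2ma)^m$, some $\alpha_i$ exceeds $1$. Then
$\vc^i\le\vz$ and $\vc^i\ne\vz$, so $\vc^i$ lists the multiplicities of the
required subfamily.
\end{proof}

\section{Best Short Steps}

This section defines the chain of lattices (Definition~\ref{def:short}). We
show that their vectors split into short ones (Lemma~\ref{lem:decomp}), that
one best short step carries optimality from each lattice to the next
(Lemma~\ref{lem:parity}), and that this step takes time linear in $n$
(Lemma~\ref{lem:dp}). Theorem~\ref{thm:main} then follows. Put
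\[
p=K(s,2\Delta),\qquad q=K(r,2\Delta p),\qquad G=2pq=(\Delta rs)^{O(rs)}.
\]

\begin{definition}[Best short step]\label{def:short}
For integers $\lambda\ge1$ and $0\le j\le n$, let
\[
\Lambda_{\lambda,j}=\{\vh\in\ker_\Z(A)\mid
h_1,\dots,h_j\in\lambda\Z,\ \ h_{j+1},\dots,h_n\in2\lambda\Z\}.
\]
A vector $\vg$ of $\Lambda_{\lambda,j}$ is \emph{short} if
$\|\vg\|_1\le\lambda G$. For a feasible $\vx$, we denote by
$\Step(\vx,\lambda,j)$ any minimizer of $\vw\vg$ among the short
$\vx$-feasible steps $\vg\in\Lambda_{\lambda,j}$.
\end{definition}

The zero vector is a candidate, so a best short step exists and never increases
the objective. The lattices form a chain, because
\[
2\lambda\ker_\Z(A)=\Lambda_{\lambda,0}\subseteq\Lambda_{\lambda,1}
\subseteq\dots\subseteq\Lambda_{\lambda,n}=\lambda\ker_\Z(A).
\]

\begin{lemma}[Short decomposition]\label{lem:decomp}
Every $\vh\in\Lambda_{\lambda,j}$ is a sign-compatible sum of short vectors of
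$\Lambda_{\lambda,j}$.
\end{lemma}

\begin{proof}
After dividing by $\lambda$ we may assume $\lambda=1$. Write $\vh$ as a
sign-compatible sum of \emph{moves}, by which we mean vectors $\pm\ve_i$ with
$i\le j$ and $\pm2\ve_i$ with $i>j$.

Consider the moves in one brick. Their images under its $s$ local rows sum to
zero and have entries of absolute value at most $2\Delta$. By
Lemma~\ref{lem:zerosum} we can add up these moves into \emph{pieces} of at most
$p$ moves each, so that all local rows vanish on every piece.

Now consider the pieces of all bricks. Their images under the $r$ global rows
sum to zero and have entries of absolute value at most $2\Delta p$. By
Lemma~\ref{lem:zerosum} again, we can split the pieces into groups of at most
$q$, so that the sum of each group lies in $\ker_\Z(A)$. Such a sum consists of
at most $pq$ moves, and so it is a short vector of $\Lambda_{1,j}$. Grouping
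terms preserves sign-compatibility.
\end{proof}

\begin{lemma}[One step suffices]\label{lem:parity}
Let $1\le j\le n$, let $\vx$ be $\Lambda_{\lambda,j-1}$-optimal, and let
$\vg=\Step(\vx,\lambda,j)$. Then $\vx+\vg$ is $\Lambda_{\lambda,j}$-optimal.
\end{lemma}

\begin{proof}
As $\vg\in\Lambda_{\lambda,j}$, it suffices to show $\vw\vh\ge\vw\vg$ for every
$\vx$-feasible $\vh\in\Lambda_{\lambda,j}$. If $h_j/\lambda$ is even, then
$\vh\in\Lambda_{\lambda,j-1}$, and so $\vw\vh\ge0\ge\vw\vg$.

If $h_j/\lambda$ is odd, decompose $\vh$ by Lemma~\ref{lem:decomp} and pick a
term $\vg'$ with $g'_j/\lambda$ odd. By \eqref{eq:subsum}, both $\vg'$ and
$\vh-\vg'$ are $\vx$-feasible. The first is short, and the second lies in
$\Lambda_{\lambda,j-1}$. Therefore
\[
\vw\vh=\vw\vg'+\vw(\vh-\vg')\ge\vw\vg+0.\qedhere
\]
\end{proof}

\begin{lemma}[Finding a step]\label{lem:dp}
$\Step(\vx,\lambda,j)$ can be computed in time
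$(\Delta rs)^{O(r^2s+rs^2)}\,n$.
\end{lemma}

\begin{proof}
Write the step as $\lambda\vz$ and choose $z_1,\dots,z_n\in\{-G,\dots,G\}$ in
this order. A value $z_i$ is allowed if $l_i\le x_i+\lambda z_i\le u_i$ and, in
case $i>j$, it is even. Its cost is $w_iz_i$. The \emph{state} after choosing
$z_i$ consists of
\begin{itemize}
\item the number $|z_1|+\dots+|z_i|$, which must not exceed $G$;
\item the partial sums of the $s$ local rows of the current brick, which must
  be zero at the end of the brick;
\item the partial sums of the $r$ global rows, which must be zero when $i=n$.
\end{itemize}
The short $\vx$-feasible steps of $\Lambda_{\lambda,j}$ correspond exactly to
the paths that start in the zero state and pass through these $n$ layers of
states. Every partial sum has absolute value at most $\Delta G$. So a layer has
at most $(G+1)(2\Delta G+1)^{r+s}$ states, each with at most $2G+1$ outgoing
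arcs. A cheapest path is found layer by layer in time
$(\Delta G)^{O(r+s)}n=(\Delta rs)^{O(r^2s+rs^2)}n$.
\end{proof}

\begin{algorithm}[ht]
\DontPrintSemicolon
$\vx:=\vx_0$,\quad $k:=1$\;
\While{$\Step(\vx,1,n)$ is augmenting}{
  \For{$\lambda=2^{k-1},2^{k-2},\dots,1$}{
    \For{$j=1,\dots,n$}{
      $\vx:=\vx+\Step(\vx,\lambda,j)$\;
    }
  }
  $k:=2k$\;
}
\Return $\vx$\;
\caption{One pass of the while loop is a \emph{round}. The loop serves only to
guess a $k$ with $2^k>M$.}\label{alg:main}
\end{algorithm}

\begin{restated}
Starting from $\vx_0$, an optimum of \eqref{ILP} with $A=E^{(N)}$ can be found
in time $(\Delta rs)^{O(r^2s+rs^2)}(Nt)^2\log M$. The algorithm is
deterministic and does not need to know $M$.
\end{restated}

\begin{proof}
Run Algorithm~\ref{alg:main}. The solution $\vx$ stays feasible and its value
never increases, so $\vw\vx-\vw\vx^*\le M$ throughout. If $\vx$ is not optimal,
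apply Lemma~\ref{lem:decomp} to $\vx^*-\vx\in\Lambda_{1,n}$. Some term has
negative cost, and by \eqref{eq:subsum} it is a short augmenting step. Thus the
loop stops exactly when $\vx$ is optimal.

Consider a round with $2^k>M$. An augmenting step in
$2^k\ker_\Z(A)=\Lambda_{2^{k-1},0}$ would lower the objective by at least
$2^k$, which is impossible. So the round starts with a
$\Lambda_{2^{k-1},0}$-optimal solution. By Lemma~\ref{lem:parity} and the
identity $\Lambda_{2\lambda,n}=\Lambda_{\lambda,0}$, the solution is
$\Lambda_{\lambda,j}$-optimal after the update for $(\lambda,j)$. The last
lattice is $\Lambda_{1,n}=\ker_\Z(A)$, so the round ends at an optimum.

It follows that every round has $k=1$ or $2^{k/2}\le M$, and hence
$k\le2\log M$. A round makes $kn+1$ calls to $\Step$, and $k$ doubles each
time. There are therefore $O(n\log M)$ calls in total, and Lemma~\ref{lem:dp}
gives the running time.
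\end{proof}

\begin{remark}[Initial solution]
If no $\vx_0$ is given, the usual auxiliary program provides one. Assume
$\vl\le\vu$ and put $\beta=\|\vb-A\vl\|_1$. Append the columns of $I_{r+s}$ and
$-I_{r+s}$ to $\binom{E_1}{E_2}$, give the new slack variables the bounds $0$
and $\beta$, and minimize their sum. This is an $N$-fold IP in which $\vl$
extends to a feasible solution of value $\beta$. Its optimum is zero exactly
when \eqref{ILP} is feasible, and Theorem~\ref{thm:main} solves it within the
same bound, with $\beta$ in place of $M$.
\end{remark}

\begin{remark}[Separable convex objectives]
The extension mentioned in \cite{AKK} also follows. Let
$f(\vx)=\sum_if_i(x_i)$, where the $f_i\colon\Z\to\Z$ are convex and given by
evaluation oracles, and let $M=f(\vx_0)-f(\vx^*)$. Replace the cost $\vw\vg$ by
$\delta(\vg)=f(\vx+\vg)-f(\vx)$. Convexity gives
$\delta(\vg+\vg')\ge\delta(\vg)+\delta(\vg')$ for sign-compatible sums. This is
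all that Lemma~\ref{lem:parity} and the stopping test need, while
Lemma~\ref{lem:dp} needs only separability.

The divisibility argument is replaced as follows. Inside the two for loops,
tighten the bounds so that each variable stays within $2^k-1$ of its value at
the start of the round. Then $\vo$ is initially the only feasible step in
$2^k\ker_\Z(A)$, so the round ends at an optimum for the tightened bounds. This
is a true optimum once $2^k>GM$, because at most $M$ augmenting steps of norm
at most $G$ lead to one. The extra factor $\log G$ is absorbed by the parameter
factor.
\end{remark}

\section{Outlook}

Once short steps are available, parity is enough to solve $N$-fold IP with
$O(n\log M)$ of them. Two questions remain.

First, can a best short step be found in time $G^{O(1)}n$? The dynamic program
is the only place where $G$ is raised to the power $r+s$. Since
$G\le\Delta^{O(r^2s+rs^2)}$, a positive answer would also remove $rs$ from the
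base in Theorem~\ref{thm:main}. For bounded integer programs with a fixed
number of rows, Chen, Mao, and Zhang~\cite{CMZ} recently obtained an analogous
saving by much heavier methods.

Second, the experiments in \cite{AKK} show that a norm bound far below the
theoretical one often suffices in practice. Does the same hold for
Algorithm~\ref{alg:main}, whose steps must also meet parity constraints?

\end{document}
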